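\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Rg}{\mathcal R}
\newcommand{\ve}{\varepsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ut}{\mathsf{ut}}
\newcommand{\optalg}{\mathit{OPT}_{\mathsf{Alg}}}
\newcommand{\optbench}{\mathit{OPT}_{\mathsf{Bench}}}
\newcommand{\hu}{\widehat u}
\newcommand{\hw}{\widehat w}

\title{Pairwise Collusion in Multidimensional\\ Budget-Feasible Mechanism Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
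\maketitle

\begin{abstract}
In {\em multidimensional budget-feasible mechanism design}, a buyer with a limited budget
purchases items from $k$ players, each of whom owns several items and has a private cost
function over them. Neogi, Pashkovich and Swamy introduced this model, along with a benchmark
$\optbench$ that discounts one player. They gave truthful mechanisms that approximate this
benchmark within a constant factor for XOS valuations.

{\em We show that this guarantee is incompatible with resistance to collusion by two players.}
Call a deterministic truthful mechanism {\em pair-proof} if no two players can misreport so that
both strictly gain, without side payments. For monotone XOS valuations, the best ratio relative
to $\optbench$ achievable by a distribution over pair-proof budget-feasible mechanisms is
{\em exactly $k-1$}, which one already gets by buying from a single player. The lower bound uses
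unit-supply (hence superadditive) costs and exponentially many items, and makes no computational
assumption. With general monotone costs, $n=O(k^4\log k)$ items suffice for a lower bound of
$\Omega(k)$, which is polynomial in $n$. In contrast, monotone submodular valuations admit a
randomized constant-factor mechanism that resists coalitions of every size in the same sense.

The lower bounds follow from a theorem about two players with sparse random costs: a pair-proof
budget-feasible mechanism can almost never get both of them to supply the same item.
\end{abstract}

\section{Introduction}

In {\em budget-feasible mechanism design}~\cite{Singer10}, a buyer has a valuation
$v:2^U\to\R_+$ over a set $U$ of $n$ items, and a budget $B$. The items belong to $k$ strategic
players with private costs. A {\em budget-feasible mechanism} is truthful, is individually
rational, and never pays more than $B$ in total. Subject to this, the buyer wants a set of large
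value.

Neogi, Pashkovich and Swamy~\cite{NPS25} recently introduced the {\em multidimensional} version of
the problem. Here player $i$ owns a public set $G_i$ of items, and has a private cost $c_i(S)$ for
each $S\subseteq G_i$. Write $c(S)=\sum_i c_i(S\cap G_i)$. They showed that the algorithmic optimum
$\optalg=\max\{v(S):c(S)\le B\}$ cannot be approximated well, because one player may be a
monopolist, and they proposed the benchmark
\[
\optbench\ :=\ \max_{S\subseteq U}\Bigl\{\min_{i\in[k]}v(S-G_i):\ c(S)\le B\Bigr\}.
\]
Their main result is a distribution over budget-feasible mechanisms with expected value at least
$\optbench/145$, for XOS valuations and arbitrary monotone costs. Their lower bound relative to
$\optbench$ is $e/(e-1)$.

The benchmark expresses the idea that the buyer can do well as soon as the players compete. It is
therefore natural to ask what happens when a few of them cooperate. When every player owns one
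item, there is a good answer. Clock auctions are {\em weakly group-strategyproof}: no coalition can
misreport so that all its members strictly gain~\cite{MS20}. They approximate $\optalg$ within a
constant for submodular valuations, and within $O(\log k/\log\log k)$ for subadditive
valuations~\cite{BGGST22}. The multidimensional XOS mechanisms of~\cite{NPS25} instead rely on a VCG
computation over many players, and under VCG, two players can often raise each other's payments.
{\em Is this a defect of the technique, or is it forced by the approximation guarantee?}

\subsection{Our contributions and results}

We show that it is forced. Call a deterministic mechanism {\em pair-proof} if no coalition of one
or two players can misreport so that each member strictly gains. This is a mild requirement:
colluders cannot exchange money, and a player never helps another unless she profits herself. A
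randomized mechanism is {\em universally pair-proof and budget-feasible} if it is a distribution
over deterministic mechanisms that have both properties. All valuations in this paper are monotone,
and ratios are relative to $\optbench$ unless stated otherwise.

\begin{theorem}[Informal version of Theorems~\ref{thm:exact}, \ref{thm:poly}, \ref{thm:upper}
and~\ref{thm:submod}]\label{thm:intro}
Let $k\ge2$, and consider universally pair-proof, budget-feasible mechanisms, with no limit on
running time.
\begin{enumerate}[(a),noitemsep,topsep=0.5ex]
\item For XOS valuations and unit-supply costs, no mechanism achieves a ratio smaller than $k-1$
for all $n$.
\item For XOS valuations and general monotone costs, no mechanism achieves a ratio smaller than
$(k-1)/5$, even with $n=O(k^4\log k)$ items. This is a lower bound of
$\Omega\bigl((n/\log n)^{1/4}\bigr)$.
\item For general monotone costs, one can achieve ratio $k-1$ for subadditive valuations, and
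$O(1)$ for submodular valuations, even with weak group-strategyproofness.
\end{enumerate}
\end{theorem}

A unit-supply player can provide any one of her items, but not two. Such costs are superadditive,
so part (a) covers both cost classes for which~\cite{NPS25} give XOS mechanisms. The matching upper
bound is attained by a subroutine from that paper which buys from just one player. Thus, in the
worst case, {\em a buyer who insists on pair-proofness gains nothing from being able to buy from
several players}. Table~\ref{tab} summarizes the picture.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|c|l}\hline
Valuations & Costs & Truthful~\cite{NPS25} & Pair-proof (this paper)\\ \hline
XOS & Unit-supply, or monotone & $O(1)$ & exactly $k-1$ (Theorems~\ref{thm:exact}, \ref{thm:upper})\\
XOS, $n=O(k^4\log k)$ & Monotone & $O(1)$ & $\Theta(k)$ (Theorems~\ref{thm:poly}, \ref{thm:upper})\\
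Subadditive & Unit-supply, or monotone & $O(\log k)$ & exactly $k-1$ (Theorems~\ref{thm:exact}, \ref{thm:upper})\\
Submodular & Monotone & $O(1)$ & $O(1)$ (Theorem~\ref{thm:submod})\\ \hline
\end{tabular}
\caption{Ratios relative to $\optbench$ for distributions over deterministic budget-feasible
mechanisms.}\label{tab}
\end{table}

Parts (a) and (b) are our main results. Together with part (c) and~\cite{BGGST22}, they show that
the linear loss needs both multi-item players and a valuation that is not submodular. The hard
instances are otherwise benign. Costs are i.i.d.\ from a known distribution, every single item is
affordable, and there is no monopolist. Obviously strategyproof mechanisms are weakly
group-strategyproof~\cite{Li17}, so the lower bounds also apply to distributions over them,
including mechanisms that post menus to the players one at a time.

Our proofs leave two cases open: XOS valuations with additive costs, and randomized mechanisms that
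resist collusion only in expectation over their coins.

\subsection{Technical overview}

In the basic instance there are $m$ projects, and each player can work on at most one. The buyer's
value is the largest number of players working on a common project. Each project is cheap for each
player independently with a small probability $\rho$. If $m$ is a little larger than $\rho^{-k}$,
some project is cheap for everybody. We show that under a pair-proof mechanism, with high
probability {\em no two} players work on the same project. After fixing the other players' reports,
this is a statement about two players (Theorem~\ref{thm:two}).

Two examples show how collusion arises. Suppose each player is offered, at a fixed price, the
projects that are cheap for the other. Then the two can falsely declare each other's favorite
projects to be cheap. Suppose instead that VCG prices are used. Then both can gain by understating
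their costs for the chosen project. A general mechanism may mix such behaviors, succeed only with
small probability, and act arbitrarily on unlikely inputs. We do not try to characterize all
mechanisms. Our proof has two parts.

\paragraph{(A) A forbidden configuration.}
We summarize each input on which the players agree by a short {\em record}. A record also states
the best that each player could get, anywhere in the range of the mechanism, while her partner keeps
the same project at roughly the same price or more. This quantity limits what {\em any} type of the
partner can offer her, including types outside the support of the distribution. Suppose that nine
records are in general position and can be realized together in a few simple patterns. From them we
construct two types that offer each other little, although some outcome is good for both. This
contradicts pair-proofness (Lemma~\ref{lem:forbidden}).

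\paragraph{(B) Finding the configuration.}
We let the players exchange a small number of records, until records of inputs that share one
player's type are nearly independent. An entropy argument bounds the length of this exchange. So
short an exchange rarely reveals much about a project that is cheap for both players. Hence, if
agreement is likely, nine independent records form the forbidden configuration with positive
probability (Lemmas~\ref{lem:rect} and~\ref{lem:sample}).

\medskip
For the bound that is polynomial in $n$, we encode the projects as nearly disjoint bundles from a
small set of items. The mechanism can then pay a player for a set that belongs to no particular
project. For this reason we prove the two-player theorem without assuming that idle players are
unpaid.

\subsection{Related work}

Singer~\cite{Singer10} introduced budget-feasible mechanisms for single-item players, and Bei et
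al.~\cite{BCGL12} obtained a constant ratio for XOS valuations in that setting. Balkanski et
al.~\cite{BGGST22} gave the clock auctions mentioned above. Han and Lu~\cite{HL26} recently obtained
ratio $3.796$ for monotone submodular valuations, again with a clock auction. Chan and
Chen~\cite{CC14} proved lower bounds relative to $\optalg$ for multi-unit players. These, like the
superconstant lower bounds in~\cite{NPS25}, use a single player, for whom $\optbench=0$. The
$e/(e-1)$ bound relative to $\optbench$ derives from the large-market bound of Anari et
al.~\cite{AGN14}. We know of no earlier work on collusion in the multidimensional model.

A maximum over disjoint groups is a standard hard valuation for online problems. It goes back to
Babaioff et al.~\cite{BIK07}, and Charalampopoulos et al.~\cite{CFT26} build on their construction to
prove a nearly logarithmic lower bound for online budget-feasible auctions. Ron and
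Schoepflin~\cite{RS25} prove constant lower bounds for randomized obviously strategyproof auctions.
Both kinds of argument use the sequential form of the mechanism, whereas we assume only a property
of its outcome function.

The vulnerability of Groves mechanisms to coalitions is classical~\cite{GL79}. When side payments
are allowed, Schummer~\cite{Sch00} shows that on rich domains only constant rules resist two-player
manipulation. The closest precursor of part (A) is the work of Root and Ahn~\cite{RA20}, who
generalize the Gibbard--Satterthwaite theorem. They show that strategyproof, Pareto-efficient
two-agent mechanisms under any constraint are ``local dictatorships'', and they study many-agent
mechanisms through their two-agent restrictions, as we do. Their theorem assumes unrestricted strict
preferences and full Pareto efficiency. Our players are quasilinear, and pair-proofness gives only
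weak Pareto efficiency within the range, so their theorem does not apply.

The entropy argument in part (B) is a two-sided form of the pinning technique of
Montanari~\cite{Mon08} and Raghavendra and Tan~\cite{RT12}. The principle that little communication
cannot locate a common element of two sparse random sets goes back to Babai, Frankl and
Simon~\cite{BFS86}. We prove the versions that we need.

\section{Preliminaries}

Let $[m]=\{1,\dots,m\}$. The sets $G_1,\dots,G_k$ partition $U$. Entropy $H$, mutual information
$I$, and relative entropy use natural logarithms. We use their chain rules and Pinsker's inequality:
distributions with relative entropy $\kappa$ are within total variation distance $\sqrt{\kappa/2}$.

\paragraph{Valuations and costs.}
Valuations and costs are monotone and vanish on $\emptyset$. A valuation is {\em XOS} if it is a
maximum of nonnegative additive functions. It is {\em submodular} if
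$v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$, and {\em subadditive} if $v(S)+v(T)\ge v(S\cup T)$, for all
$S,T$. Submodular valuations are XOS, and XOS valuations are subadditive. The {\em unit-supply} cost
function given by $x\in[0,B]^{G_i}$ is
\[
c_i(S)=\sum_{e\in S}x(e)+(|S|-1)(B+1)\qquad\text{for }\emptyset\ne S\subseteq G_i.
\]
It is superadditive. Each single item costs at most $B$, which is the no-overbidding assumption
of~\cite{NPS25}.

\paragraph{Mechanism design.}
A deterministic mechanism knows $v$, $B$, the sets $G_i$, and the class of possible costs of each
player. It maps reported costs to a set $S\subseteq U$ and payments $p_1,\dots,p_k$. The utility of
player $i$ is $p_i$ minus her true cost for $S\cap G_i$. The mechanism is {\em individually
rational} (IR) if a truthful player always has nonnegative utility. This makes all payments
nonnegative.

\begin{definition}
A nonempty coalition {\em manipulates} a mechanism if, at some profile of true costs, it has a joint
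report that gives each member strictly more utility than she gets when all members are truthful. The
other players report truthfully in both cases. A mechanism is {\em truthful}, {\em pair-proof}, or
{\em weakly group-strategyproof} if it is not manipulated by any coalition of size one, of size at
most two, or of any size, respectively.
\end{definition}

A randomized mechanism has ratio $\alpha$ if its expected value is at least $\optbench/\alpha$ on
every input.

\paragraph{Rules.}
Both lower bounds use the following abstraction. There are $m$ {\em projects}, and an {\em option}
is a project or the idle option $0$. A {\em type} is a vector $x\in[0,B]^m$, extended by $x(0)=0$. A
{\em rule} maps each profile of types to an option and a price for every player. Option $a$ at price
$p$ is {\em worth} $p-x(a)$ to type $x$, and this is her utility. A rule is {\em admissible} if it is
pair-proof and IR, and its prices always sum to at most $B$. Fixing the types of all but two players
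in an admissible rule gives an admissible two-player rule. Two players {\em agree} if they receive
the same project.

\section{Impossibility results and lower bounds}

Fix integers $m\ge1$ and $B\ge2$, and $\rho\in(0,\frac12]$. Let $g=\lceil 10^6m^8B^2/\rho\rceil$.
The distribution $\D=\D(m,B,\rho)$ on types treats the projects independently. With probability
$\rho$, a project is {\em cheap}, and its cost is uniform on the grid
$\{1,1+\frac1g,\dots,2-\frac1g\}$. Otherwise its cost is $B$. If two players with such types agree
under an admissible rule, then their costs for the project sum to at most $B$, so it is cheap for
both.

\begin{theorem}[{\bf Two players rarely agree}]\label{thm:two}
Under any admissible two-player rule, players with independent types from $\D(m,B,\rho)$ agree with
probability $O\bigl(B^2\,(\rho^{1/3}\ln(mB/\rho))^{1/19}\bigr)$. The hidden constant is absolute.
\end{theorem}

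We prove this in Section~\ref{sec:two}. What matters is that the dependence on $m$ is logarithmic.

\begin{lemma}\label{lem:many}
Let $k\ge2$, $\eta\in(0,\frac12]$ and $B=2k$. There are $\rho$ and
$2\le m\le\exp\bigl(O(k\log\frac k\eta)\bigr)$ such that the following hold for $k$ independent
types from $\D(m,B,\rho)$.
\begin{enumerate}[(a),noitemsep,topsep=0.5ex]
\item With probability at least $1-\eta$, some project is cheap for all players.
\item Under any admissible rule, the largest number $M$ of players who receive a common project
satisfies $\Ex[M]\le1+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=(\eta/k)^{K}$ for a large absolute constant $K$, and let
$m=\lceil\rho^{-k}\ln(1/\eta)\rceil$. Part (a) holds since $(1-\rho^k)^m\le\eta$.

We have $\ln(mB/\rho)=O(k\ln(1/\rho))=O(k\rho^{-1/6})$. Condition on the types of all but two
players. By Theorem~\ref{thm:two}, these two agree with probability $O(k^3\rho^{1/114})$. So the
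expected number of agreeing pairs is $O(k^5\rho^{1/114})$. Since $\eta/k\le\frac14$, this is at most
$\eta$ when $K$ is large enough. Part (b) follows because $M\le1+\binom M2$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every $k\ge2$ and $\eta\in(0,\frac12]$, there are a budget and an XOS valuation with $k$ players
and $\exp\bigl(O(k\log\frac k\eta)\bigr)$ items, such that every universally pair-proof,
budget-feasible mechanism for unit-supply costs has ratio at least $\frac{1-\eta}{1+\eta}(k-1)$. The
same holds for every larger class of costs.
\end{theorem}

\begin{proof}
Take $B,m,\rho$ from Lemma~\ref{lem:many}. Let $G_i=\{i\}\times[m]$, and
\[
v(S)=\max_{a\in[m]}\bigl|\{i:(i,a)\in S\}\bigr|.
\]
This valuation is XOS. Identify types with unit-supply cost functions, and draw them independently
from $\D$. If some project is cheap for everybody, then its $k$ items cost less than $B$ in total,
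and $\optbench=k-1$. So $\Ex[\optbench]\ge(1-\eta)(k-1)$.

A deterministic budget-feasible mechanism never buys two items from one player, as these cost more
than $B$. If it is also pair-proof, then it is an admissible rule, and its value is $M$. Its expected
value is therefore at most $1+\eta$. This bound carries over to distributions over such mechanisms,
so a ratio of $\alpha$ implies $(1-\eta)(k-1)/\alpha\le1+\eta$. A mechanism for a larger class of
costs can be restricted to unit-supply costs.
\end{proof}

\begin{theorem}\label{thm:poly}
For every $k\ge2$, there are a budget and an XOS valuation with $k$ players and $n=O(k^4\log k)$
items, such that every universally pair-proof, budget-feasible mechanism for monotone costs has ratio
at least $(k-1)/5$. This holds even under no-overbidding.
\end{theorem}

\begin{proof}
Take $B,m,\rho$ from Lemma~\ref{lem:many} with $\eta=\frac12$, and let
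$d=\lceil2\log_2m\rceil=O(k\log k)$. Two uniformly random functions from $[kd]$ to $[6k]$ coincide
in at least $d$ places with probability at most $\binom{kd}{d}(6k)^{-d}\le(e/6)^d<m^{-2}$. By a
union bound, there are $m$ such functions whose graphs pairwise share at most $d$ points.

Let $G_i$ be a copy of $[kd]\times[6k]$, and let $T_{i,1},\dots,T_{i,m}\subseteq G_i$ be the copies
of these graphs. Each has $kd$ items, and $n=6k^3d$. Define an XOS valuation, and a cost function for
each type $x$, by
\[
v(S)=\max_{a\in[m]}\sum_{i\in[k]}\frac{|S\cap T_{i,a}|}{kd},
\qquad
c_i^x(S)=\begin{cases}
0&\text{if }|S|\le d,\\
x(a)&\text{if }|S|>d\text{ and }S\subseteq T_{i,a},\\
B+1&\text{otherwise.}
\end{cases}
\]
The index $a$ in the second case is unique. The cost function is monotone, and single items cost $0$.
Draw the types independently from $\D$. If project $a$ is cheap for everybody, then
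$\bigcup_iT_{i,a}$ is affordable. So $\Ex[\optbench]\ge(k-1)/2$.

Consider a deterministic pair-proof, budget-feasible mechanism on these costs. It never buys a set of
cost $B+1$. Say that player $i$ receives option $0$ if she supplies at most $d$ items, and option $a$
if she supplies a larger subset of $T_{i,a}$. Her cost is then exactly the cost of her option, so
this defines an admissible rule. A player whose option is not $a$ supplies at most $d$ items of
$T_{i,a}$. Hence the value obtained is at most $M+k\cdot\frac{d}{kd}=M+1$, which has expectation at
most $\frac52$. We conclude as in Theorem~\ref{thm:exact}.
\end{proof}

\begin{remark}
Discounting more players does not help much. In both instances $v(G_i)=1$ for all $i$. When some
project is cheap for everybody, the benchmark that removes any $\ell$ players is still $k-\ell$.
\end{remark}

\section{Two players: proof of Theorem~\ref{thm:two}}\label{sec:two}

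Fix an admissible two-player rule. We first set up notation, state three lemmas, and derive the
theorem from them. The lemmas are proved in Sections~\ref{sec:forbidden} and~\ref{sec:find}.

\subsection{Menus, records and rectangles}

We write $x$ for types of player 1 and $y$ for types of player 2. Their utilities under truthful
reporting are $\ut_1(x,y)$ and $\ut_2(x,y)$. An {\em outcome} $(a,p;b,q)$ gives player 1 option $a$
at price $p$, and player 2 option $b$ at price $q$. Let $\Rg$ be the set of outcomes produced on all
pairs of types in $[0,B]^m$. Pair-proofness says that, for all $x,y$,
\begin{equation}\label{eq:pareto}
\text{no outcome in $\Rg$ is worth more than $\ut_1(x,y)$ to $x$ and more than $\ut_2(x,y)$ to $y$.}
\end{equation}

By truthfulness, once $y$ is fixed, player 1 is paid the same price $P_y(a)$ whenever she receives
option $a$. Set $P_y(a)=-\infty$ if she never receives it. She always receives an option that
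maximizes $P_y(a)-x(a)$. We call $P_y$ her {\em menu}, and define the menu $Q_x$ of player 2 in the
same way.

\paragraph{Records.}
Let $\ve=1/(100m)$. For an option $j$, a project $a$, and a multiple $z\in[0,B]$ of $\ve$, define
\begin{align*}
\varphi(j,a,z)&=\sup\{p:\ (j,p;a,q)\in\Rg\text{ for some }q\ge z\},\\
\psi(j,a,z)&=\sup\{q:\ (a,p;j,q)\in\Rg\text{ for some }p\ge z\},
\end{align*}
where $\sup\emptyset=-\infty$. Let $\Phi$ be the set of finite values of $\varphi$ and $\psi$, so
$|\Phi|\le404m^3B$. A type in the support of $\D$ is {\em generic} if no two distinct cheap projects
have costs whose difference lies in $\{f-f':f,f'\in\Phi\}$. Two types drawn from $\D$ are both
generic except with probability at most $2\binom m2|\Phi|^2/g\le\rho$.

For $x,y$ in the support of $\D$, set $Z(x,y)=\bot$ unless both types are generic and the players
agree. In the remaining case, let $a$ be the common project, and let $p,q$ be the two prices rounded
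down to multiples of $\ve$. Let $j$ be the first option maximizing $\varphi(j,a,q)-x(j)$, and let
$\ell$ be the first option maximizing $\psi(\ell,a,p)-y(\ell)$. The {\em record} of $(x,y)$ is
\[
Z(x,y)=\bigl(a,\ p,\ q,\ j,\ \ell,\ x(a),\ x(j),\ y(a),\ y(\ell)\bigr).
\]
A record determines the four numbers
\[
u=p-x(a),\qquad w=q-y(a),\qquad \hu=\varphi(j,a,q)-x(j),\qquad \hw=\psi(\ell,a,p)-y(\ell).
\]
They satisfy $u\le\ut_1(x,y)<u+\ve$ and $w\le\ut_2(x,y)<w+\ve$, as well as $u\le\hu$ and $w\le\hw$.
By the choice of $j$,
\begin{equation}\label{eq:cap}
\text{an outcome in $\Rg$ that gives player 2 project $a$ at price $\ge q$ is worth at most $\hu$
to $x$.}
\end{equation}
The symmetric statement holds for $\hw$. The function $Z$ takes at most
$N:=1+(m+1)^3(g+1)^4(101mB)^2$ values. Let
\[
L=\ln N=O\bigl(\ln(mB/\rho)\bigr),\qquad\beta=\rho^{1/3}L.
\]
We use subscripts for the quantities that belong to a record $Z_r$.

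\begin{definition}
Nine records $Z_1,\dots,Z_9$ are
\begin{itemize}[noitemsep,topsep=0.5ex]
\item {\em linked} if, for every partition $[9]=\{o\}\cup J_1\cup J_2$ (where $J_1$ or $J_2$ may be
empty), there are types $x^*,y^*$ with $Z(x^*,y^*)=Z_o$, such that $Z(x^*,\cdot)$ takes the value
$Z_r$ for each $r\in J_1$, and $Z(\cdot,y^*)$ takes the value $Z_s$ for each $s\in J_2$;
\item {\em separated} if, for all $r\ne s$, we have $a_r\notin\{a_s,j_s,\ell_s\}$, and each of
$|u_r-u_s|$, $|u_r-\hu_s|$, $|w_r-w_s|$ and $|w_r-\hw_s|$ exceeds $10\ve$;
\item {\em close} if $|u_r-u_s|\le\frac12$ and $|w_r-w_s|\le\frac12$ for all $r,s$.
\end{itemize}
We call the pair $(x^*,y^*)$ a {\em witness} for $(o,J_1,J_2)$.
\end{definition}

\begin{lemma}\label{lem:forbidden}
No nine records are linked, separated and close.
\end{lemma}

\paragraph{Rectangles.}
A {\em rectangle} is a nonempty set $C=X\times Y$, where $X,Y$ are subsets of the support of $\D$.
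To sample types {\em in $C$} is to draw them independently from $\D$, conditioned on $X$ for player 1
and on $Y$ for player 2. For $x,y_1,\dots,y_9$ sampled in $C$, let
\[
\Delta_1(C)=I\bigl(Z(x,y_9)\,;\,Z(x,y_1),\dots,Z(x,y_8)\ \big|\ y_1,\dots,y_9\bigr).
\]
Define $\Delta_2(C)$ by exchanging the roles of the players, and let
$\Delta(C)=\max\{\Delta_1(C),\Delta_2(C)\}$.

A project $a$ is {\em exposed for $x$ in $C$} if it is cheap for $x$, and a type $x'$ sampled in $C$
has $\Pr[x'(a)=x(a)]>8\rho/g$. This threshold is eight times the probability under $\D$. Exposure for
$y$ is defined in the same way. A record is {\em fresh in $C$} if its common project $a$ is exposed
for neither player. This depends only on the record and on $C$. The value $\bot$ is not fresh.

Let $\delta$ be the probability that players with independent types from $\D$ agree.

\begin{lemma}\label{lem:rect}
If $\delta\ge514\beta$, then there is a rectangle $C$ with $\Delta(C)\le8\beta/\delta$ such that, for
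$x,y$ sampled in $C$, the value $Z(x,y)$ is fresh with probability at least $\delta/4$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $Z_1,\dots,Z_9$ be the values of $Z$ on nine independent pairs sampled in a rectangle $C$. The
probability that all are fresh, but they fail to be linked or fail to be separated, is at most
$2304\bigl(\rho+4\sqrt{\Delta(C)}\bigr)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We must show that $\delta=O(B^2\beta^{1/19})$. If $\delta<514\beta$, then
$\delta\le\delta^{1/19}<(514\beta)^{1/19}$. Otherwise, take $C$ from Lemma~\ref{lem:rect}.

Every record has $u,w\in(-\ve,B-1]$, so $4B^2$ squares of side $\frac12$ cover all the points
$(u,w)$. For one of these squares, a sample in $C$ has a fresh record in that square with probability
at least $\delta/(16B^2)$. So nine independent samples give fresh, close records with probability at
least $(\delta/(16B^2))^9$. By Lemmas~\ref{lem:forbidden} and~\ref{lem:sample},
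\[
\Bigl(\frac{\delta}{16B^2}\Bigr)^9\le2304\Bigl(\rho+4\sqrt{8\beta/\delta}\Bigr)
=O\bigl(\sqrt{\beta/\delta}\bigr),
\]
where we used $\rho\le\beta\le1$ and $\delta\le1$. Squaring gives $\delta^{19}=O(B^{36}\beta)$.
\end{proof}

\subsection{The forbidden configuration: proof of Lemma~\ref{lem:forbidden}}\label{sec:forbidden}

Suppose that $Z_1,\dots,Z_9$ are linked, separated and close. We construct types $x_0,y_0$ that
violate~\eqref{eq:pareto}.

\begin{claim}\label{cl:cross}
Let $o,r,s$ be distinct indices. No outcome $(a,p;b,q)\in\Rg$ satisfies both of the following.
\begin{itemize}[noitemsep,topsep=0.5ex]
\item $a\in\{0,a_r,j_r\}$, and $p$ exceeds player 1's cost for $a$, as recorded in $Z_r$, by at least
$u_o+\ve$.
\item $b\in\{0,a_s,\ell_s\}$, and $q$ exceeds player 2's cost for $b$, as recorded in $Z_s$, by at
least $w_o+\ve$.
\end{itemize}
\end{claim}

\begin{proof}
Take a witness $(x^*,y^*)$ for $(o,J_1,J_2)$ with $r\in J_1$ and $s\in J_2$. These types have the
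stated costs, and their utilities at $(x^*,y^*)$ are below $u_o+\ve$ and $w_o+\ve$. Now
apply~\eqref{eq:pareto}.
\end{proof}

Set aside an index $\omega$ with the smallest $w$-value and an index $\omega'$ with the smallest
$u$-value; these may coincide. Among the other indices, let $A$ consist of the three with the largest
$w$-values. Among those still left, let $A'$ consist of the three with the largest $u$-values. Let
$o$ be any remaining index, and put
\[
\lambda=u_o+\ve>0,\qquad\mu=w_o+\ve>0.
\]
Since the records are separated,
\begin{equation}\label{eq:levels}
w_r>\mu+9\ve\ \text{ for all }r\in A,\qquad u_s>\lambda+9\ve\ \text{ for all }s\in A'.
\end{equation}

\begin{claim}\label{cl:gadget}
There are distinct $r,r'\in A$, and a project $j\in\{a_{r'},j_{r'}\}$, with the following property.
Let $\xi_1\ge1$ be player 1's cost for $j$ in $Z_{r'}$, and let $\theta_1=\xi_1+\hu_r$. Some outcome
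$O_1\in\Rg$ gives player 1 project $j$ at a price above $\theta_1$, and gives player 2 project
$a_{r'}$ at a price of at least $q_{r'}$.
\end{claim}

\begin{proof}
Let $t\in A$ have the smallest $w$-value. Suppose first that $\hu_r<u_t$ for some $r\in A-\{t\}$.
Take $r'=t$ and $j=a_t$, and let $O_1$ be the outcome at any pair of types with record $Z_t$.

Otherwise, write $A-\{t\}=\{r,r'\}$. By separation, both $\hu_r$ and $\hu_{r'}$ exceed
$u_t+10\ve>0$. Since the records are linked, there is a type $x$ such that $Z(x,\cdot)$ takes both
values $Z_r$ and $Z_{r'}$. This type is generic, and has the player-1 costs of both records.

By the definition of $\hu_r$, some outcome $(j_r,p;a_r,q)\in\Rg$ has $p-x(j_r)>u_t+\ve$ and
$q\ge q_r$. Also $w_r>w_t+\ve$. If $j_r\in\{0,j_{r'}\}$, this outcome contradicts
Claim~\ref{cl:cross} for the indices $(t,r',r)$. So $j_r\notin\{0,j_{r'}\}$, and likewise
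$j_{r'}\ne0$.

The projects $j_r,j_{r'}$ are cheap for $x$, because $\hu_r,\hu_{r'}>0$ and prices are at most $B$.
Genericity now gives $\hu_r\ne\hu_{r'}$. Name the indices so that $\hu_r<\hu_{r'}$, and take
$j=j_{r'}$. The outcome $O_1$ exists by the definition of $\hu_{r'}$.
\end{proof}

Fix $r,r',j,\xi_1,\theta_1,O_1$ as in the claim, and write $b=a_r$ and $b'=a_{r'}$. The same argument
with the players exchanged gives distinct $s,s'\in A'$ and a project $\ell\in\{a_{s'},\ell_{s'}\}$.
Let $\xi_2\ge1$ be player 2's cost for $\ell$ in $Z_{s'}$, let $\theta_2=\xi_2+\hw_s$, and write
$e=a_s$ and $e'=a_{s'}$. In summary, $\Rg$ contains outcomes of the form
\[
O_1=(\,j,\ {>}\,\theta_1;\ \ b',\ {\ge}\,q_{r'}),\qquad
O_2=(\,e',\ {\ge}\,p_{s'};\ \ \ell,\ {>}\,\theta_2).
\]
By separation, the projects $e,e',j$ are distinct, and so are $b,b',\ell$. Define
\begin{align*}
x_0(e)&=p_s-\lambda-3\ve,& x_0(e')&=p_{s'}-\lambda-\ve,& x_0(j)&=\theta_1-\lambda,\\
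y_0(b)&=q_r-\mu-3\ve,& y_0(b')&=q_{r'}-\mu-\ve,& y_0(\ell)&=\theta_2-\mu,
\end{align*}
and let all other projects cost $B$.

All these costs are at most $B$. By~\eqref{eq:levels}, the costs of $e,e',b,b'$ are at least the
recorded ones. By closeness, $y_0(\ell)\ge1+w_s-w_o-\ve>0$, and likewise $x_0(j)>0$. So $x_0$ and
$y_0$ are valid types. Claim~\ref{cl:cross} shows that
\begin{equation}\label{eq:cross}
\begin{gathered}
\text{no outcome in $\Rg$ whose pair of options lies in $\{0,e,e'\}\times\{0,b,b'\}$}\\
\text{is worth more than $\lambda$ to $x_0$ and more than $\mu$ to $y_0$.}
\end{gathered}
\end{equation}

\paragraph{Anchored types.}
We next bound the menus that these types offer. Take a witness $(x^*,\widetilde y)$ for
$(\omega,J_1,J_2)$, where $A\subseteq J_1$ and $A'\subseteq J_2$. Then
\[
x^*(j)=\xi_1,\qquad Q_{x^*}(b)\ge q_r,\qquad Q_{x^*}(b')<q_{r'}+\ve.
\]
Moreover, $\widetilde y(\ell)=\xi_2$ and $\ut_2(x^*,\widetilde y)<w_\omega+\ve\le\min\{\mu,\hw_s\}$.
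Therefore
\begin{equation}\label{eq:low}
Q_{x^*}(0)<\mu,\qquad Q_{x^*}(\ell)<\xi_2+\min\{\mu,\hw_s\}.
\end{equation}

Call a type $y$ {\em anchored} if $b$ is its unique best option in the menu $Q_{x^*}$. In that case
player 2 receives $b$ at $(x^*,y)$, at a price of at least $q_r$. So $\ut_1(x^*,y)\le\hu_r$
by~\eqref{eq:cap}. Define anchored types of player 1 symmetrically, using $\omega'$ and $e$. We obtain
\begin{equation}\label{eq:anchor}
\begin{aligned}
y\text{ anchored}&\ \Longrightarrow\ P_y(j)\le\theta_1\ \text{ and }\ P_y(0)\le\hu_r,\\
x\text{ anchored}&\ \Longrightarrow\ Q_x(\ell)\le\theta_2\ \text{ and }\ Q_x(0)\le\hw_s.
\end{aligned}
\end{equation}

Consider a type $y$ that has cost $B$ on all projects outside $\{b,b',\ell\}$. It is anchored
provided that
\begin{equation}\label{eq:test}
y(\ell)\ge\theta_2-\max\{\mu,\hw_s\}\qquad\text{and}\qquad
Q_{x^*}(b)-y(b)>\max\bigl\{\mu,\ Q_{x^*}(b')-y(b')\bigr\}.
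\end{equation}
Indeed, by~\eqref{eq:low} and the first inequality, every option of $Q_{x^*}$ other than $b,b'$ is
worth less than $\mu$ to $y$. The type $y_0$ satisfies~\eqref{eq:test}, because in $Q_{x^*}$ the
project $b$ is worth at least $\mu+3\ve$ to it, and $b'$ is worth less than $\mu+2\ve$. So $y_0$ is
anchored, and symmetrically so is $x_0$.

\begin{claim}\label{cl:little}
We have $\ut_1(x_0,y_0)\le\lambda$ and $\ut_2(x_0,y_0)\le\mu$.
\end{claim}

\begin{proof}
The two statements are symmetric, so suppose that $\ut_2(x_0,y_0)>\mu$. By~\eqref{eq:anchor},
project $\ell$ is worth at most $\mu$ to $y_0$ in the menu $Q_{x_0}$. So one of $0,b,b'$ is worth
more than $\mu$ to $y_0$ in this menu.

Let $\nu=\max\{\mu,Q_{x_0}(0)\}$, which is at most $\max\{\mu,\hw_s\}$ by~\eqref{eq:anchor}. Choose
$\gamma>0$ such that the price of $\ell$ in $O_2$ exceeds $\theta_2+2\gamma$. Define a type $y$ with
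$y(\ell)=\theta_2-\nu+\gamma$, with cost $B$ outside $\{b,b',\ell\}$, and with the following costs on
$b,b'$.
\begin{itemize}[noitemsep,topsep=0.5ex]
\item {\em Case 1: $Q_{x_0}(b)-y_0(b)>\nu+\gamma$.} Set $y(b)=Q_{x_0}(b)-\nu-\gamma$ and $y(b')=B$.
\item {\em Case 2: otherwise.} Set $y(b)=y_0(b)$ and $y(b')=\max\{y_0(b'),\,Q_{x_0}(b')-\nu-\gamma\}$.
\end{itemize}
On $b$ and $b'$ we have $y_0\le y\le B$. Also $\min\{y_0(\ell),\xi_2\}\le y(\ell)\le B$. So $y$ is a
valid type, and it satisfies the first inequality of~\eqref{eq:test}.

Consider the menu $Q_{x_0}$. In both cases, the best of $0,b,b'$ is worth more than $\mu$ to $y$, and
its worth lies in $[\nu,\nu+\gamma]$. Project $\ell$ is worth at most $\nu-\gamma$. Hence at
$(x_0,y)$, player 2 receives one of $0,b,b'$, and $\ut_2(x_0,y)\le\nu+\gamma$. This outcome is worth
more than $\mu$ to $y_0$ as well.

The outcome $O_2$ is worth more than $\nu+\gamma$ to $y$, and at least $\lambda+\ve$ to $x_0$.
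So~\eqref{eq:pareto} forces $\ut_1(x_0,y)>\lambda$. By~\eqref{eq:cross}, player 1 does not receive
$0$, $e$ or $e'$ at $(x_0,y)$. She therefore receives $j$, at a price above
$x_0(j)+\lambda=\theta_1$. By~\eqref{eq:anchor}, $y$ is not anchored.

In Case 2, $y$ inherits the second inequality of~\eqref{eq:test} from $y_0$, so it is anchored, a
contradiction. In Case 1, player 2 receives $b$ at $(x_0,y)$, and the outcome is worth more than
$\theta_1-\xi_1=\hu_r$ to $x^*$. By~\eqref{eq:cap}, we must have $Q_{x_0}(b)<q_r\le Q_{x^*}(b)$. But
then $Q_{x^*}(b)-y(b)>\nu+\gamma>\mu$, while $y(b')=B$. So~\eqref{eq:test} holds and $y$ is anchored,
again a contradiction.
\end{proof}

The outcome $O_1$ is worth more than $\lambda$ to $x_0$, and at least $\mu+\ve$ to $y_0$. Together
with Claim~\ref{cl:little}, this contradicts~\eqref{eq:pareto}, and proves
Lemma~\ref{lem:forbidden}. \qed

\subsection{Finding the configuration: proofs of Lemmas~\ref{lem:rect}
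and~\ref{lem:sample}}\label{sec:find}

\begin{proof}[Proof of Lemma~\ref{lem:rect}]
We refine the support of $\D\times\D$ into rectangles, in rounds. For $x,y$ sampled in a rectangle
$C=X\times Y$, define the potential
\[
h(C)=H\bigl(Z(x,y)\mid y\bigr)+H\bigl(Z(x,y)\mid x\bigr)\ \in[0,2L].
\]
Suppose that $\Delta(C)=\Delta_1(C)$. By averaging, we can fix $y_1,\dots,y_8\in Y$ so that
$\sigma(x)=(Z(x,y_1),\dots,Z(x,y_8))$ satisfies $I(Z(x,y);\sigma(x)\mid y)\ge\Delta(C)$. Split $X$
according to the value of $\sigma$, and leave $Y$ intact. Averaged over the pieces, the first term of
$h$ drops by at least $\Delta(C)$. The average of the second term does not change, since $\sigma$ is
a function of $x$. If $\Delta(C)>\Delta_1(C)$, split $Y$ in the symmetric way.

In each round we split every current rectangle like this. After $t$ rounds there are at most $N^{8t}$
rectangles. Draw $x,y$ independently from $\D$, and let $C_t$ be the rectangle that contains $(x,y)$
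after $t$ rounds. Let $T=\lceil\rho^{-1/3}\rceil\le2\rho^{-1/3}$. The potential shows that
$\sum_{t=0}^{T-1}\Ex[\Delta(C_t)]\le2L$. So for some $t^*<T$,
\begin{equation}\label{eq:pinned}
\Ex[\Delta(C_{t^*})]\le2L/T\le2\beta.
\end{equation}

Next we count exposed projects. The relative entropy of $\D$ conditioned on $X$, with respect to
$\D$, is $\ln(1/\D(X))$. As $\D$ is a product distribution, this is at least the sum of the relative
entropies of the coordinates. That sum equals
\[
\sum_{a\in[m]}\sum_{z}\Bigl(\pi'_{a,z}\ln\frac{\pi'_{a,z}}{\pi_{a,z}}-\pi'_{a,z}+\pi_{a,z}\Bigr),
\]
where $\pi_{a,z}$ and $\pi'_{a,z}$ are the probabilities of $x(a)=z$ before and after conditioning.
Every term is nonnegative. A term with $\pi'_{a,z}>8\pi_{a,z}$ is at least
$(\ln8-1)\pi'_{a,z}\ge\pi'_{a,z}$. So in $C$, the expected number of projects exposed for $x$ is at
most $\ln(1/\D(X))$, and similarly for $y$. Adding the two bounds and averaging over $C_t$ gives the
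entropy of $C_t$. Hence the expected number of exposures in $C_t$, for the two players together, is
at most $8tL$.

In any rectangle, a given project is cheap but not exposed for a given player with probability at
most $8\rho$, independently of the other player's type. So the probability that some project is
exposed in $C_t$ for one player, and is cheap but not exposed for the other, is at most $64\rho tL$.

Now suppose that a project is cheap for both players, and is exposed for at least one of them in
$C_{t^*}$. Let $t$ be the first round in which it is exposed for either. Nothing is exposed in $C_0$,
and $C_t$ differs from $C_{t-1}$ on only one side. So the project is exposed for exactly one player
in $C_t$. Summing over $t$, such a project exists with probability at most $64\rho T^2L\le256\beta$.

It follows that $Z(x,y)$ is fresh in $C_{t^*}$ with probability at least
$\delta-\rho-256\beta\ge\delta/2$. By~\eqref{eq:pinned} and Markov's inequality,
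$\Delta(C_{t^*})>8\beta/\delta$ with probability at most $\delta/4$. So in some rectangle with
$\Delta(C)\le8\beta/\delta$, the probability of a fresh record is at least $\delta/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We treat linking first. Fix one of the $9\cdot2^8=2304$ partitions $(o,J_1,J_2)$. Sample
$x_1,\dots,x_9$ and $y_1,\dots,y_9$ in $C$, and form three vectors, indexed by $[9]$, as follows.
\[
\begin{array}{c|ccc}
&\text{entry }o&\text{entry }r\in J_1&\text{entry }s\in J_2\\ \hline
V&Z(x_o,y_o)&Z(x_o,y_r)&Z(x_s,y_o)\\
V'&Z(x_o,y_o)&Z(x_r,y_r)&Z(x_s,y_o)\\
V''&Z(x_o,y_o)&Z(x_r,y_r)&Z(x_s,y_s)
\end{array}
\]
The vector $V$ always has a witness for $(o,J_1,J_2)$, namely $(x_o,y_o)$. The vector $V''$ is
distributed as $(Z_1,\dots,Z_9)$.

Condition on all the $y$'s, and on $x_s$ for $s\in J_2$. The entries in $J_2$ are then the same
constants in $V$ and $V'$. On the other entries, the law of $V'$ is the product of the marginals of
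$V$. By the chain rule, the expected relative entropy of $V$ with respect to $V'$ is a sum of
$|J_1|\le8$ conditional mutual informations. Each is between one value $Z(x_o,y_r)$ and at most eight
other such values, given the $y$'s, so each is at most $\Delta_1(C)$. By the inequalities of Pinsker
and Jensen, $V$ and $V'$ are within total variation distance $2\sqrt{\Delta(C)}$.

The same bound holds for $V'$ and $V''$, by conditioning on all the $x$'s and on $y_r$ for
$r\in J_1$. So $V''$ has no witness for $(o,J_1,J_2)$ with probability at most $4\sqrt{\Delta(C)}$.

For separation, fix one of the $72$ ordered pairs $r\ne s$, and condition on a fresh $Z_s$. Write
$Z_r=Z(x,y)$. A given project is cheap and not exposed for $x$ with probability at most $8\rho$. So
$Z_r$ is fresh with $a_r\in\{a_s,j_s,\ell_s\}$ with probability at most $24\rho$.

Next fix a real number $z$, and condition on $y$ as well. Suppose that $Z_r$ is fresh and
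$|u_r-z|\le10\ve$. Then some project $a$ is cheap and not exposed for $x$, and $x(a)$ lies in an
interval of length $20\ve$ determined by $P_y(a)$ and $z$. Such an interval contains at most
$20\ve g+1\le21\ve g$ grid points. So this event has probability at most
$m\cdot21\ve g\cdot8\rho/g\le2\rho$. Apply this with $z=u_s$ and $z=\hu_s$, and apply the symmetric
bound to $w_r$. The pair $(r,s)$ contributes at most $32\rho$ in total, and $72\cdot32=2304$.
\end{proof}

\section{Subadditive and submodular valuations}

We now give the upper bounds, which hold for arbitrary monotone costs and $k\ge2$. Let
$\opt_i=\max\{v(S):S\subseteq G_i,\ c_i(S)\le B\}$. Let $i^*$ be a player with the largest $\opt_i$,
and let $\opt^{(2)}=\max_{i\ne i^*}\opt_i$. We use the following result
from~\cite[Theorem~5.2 and Corollary~5.3]{NPS25}: there is a deterministic budget-feasible mechanism,
\textsc{2ndOpt}, that pays only one player on each input and obtains value at least $\opt^{(2)}$.

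\begin{theorem}\label{thm:upper}
\textsc{2ndOpt} is weakly group-strategyproof, and has ratio $k-1$ for subadditive valuations.
\end{theorem}

\begin{proof}
The mechanism is truthful. After any report by a coalition of two or more players, some member is
unpaid. Her utility is at most $0$, so by IR she has not gained. For the ratio, every $S$ with
$c(S)\le B$ satisfies $v(S-G_{i^*})\le\sum_{i\ne i^*}v(S\cap G_i)\le(k-1)\opt^{(2)}$.
\end{proof}

For submodular valuations we adapt the sequential mechanism of~\cite[Section~6]{NPS25}, whose
guarantee has an additive loss of order $\max_iv(G_i)$. We remove this loss by truncating the
valuation and mixing with \textsc{2ndOpt}. With probability $\frac12$ we run \textsc{2ndOpt}, and
otherwise we do the following.

\begin{enumerate}[noitemsep,topsep=0.5ex]
\item Assign each player to $\mathcal N_1$ or $\mathcal N_2$ by a fair coin. Let $V_1$ be the
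largest value of a set of cost at most $B$ owned by $\mathcal N_1$. Let $\tau=V_1/6$ and
$\bar v=\min\{v,\tau\}$. If $\tau=0$, buy nothing.
\item Start with $T=\emptyset$, and visit the players $i\in\mathcal N_2$ in order of index. Offer the
price $\frac B\tau\bigl(\bar v(T\cup S)-\bar v(T)\bigr)$ for each $S\subseteq G_i$. Buy a set that
maximizes the reported utility of $i$, and add it to $T$.
\end{enumerate}

\begin{theorem}\label{thm:submod}
For submodular valuations, this mechanism is a distribution over weakly group-strategyproof,
budget-feasible mechanisms, and has ratio $660$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, we only need to check incentives in the second branch. Fix the partition.
The payments telescope to $\frac B\tau\bar v(T)\le B$, and IR holds because $\emptyset$ is always
offered. Players in $\mathcal N_1$ always have utility $0$, so a manipulating coalition must lie in
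$\mathcal N_2$. Its first member faces the same prices as under truthful reporting, and so cannot
gain.

Let $O$ be a most valuable set of cost at most $B$ that is disjoint from $G_{i^*}$. Write
$O_i=O\cap G_i$ and $V=v(O)\ge\optbench$. If $\opt^{(2)}\ge V/72$, the first branch gives expected
value at least $V/144$. So assume otherwise.

Let $z_i$ be the marginal value of $O_i$ given $O_1\cup\dots\cup O_{i-1}$. Then $\sum_iz_i=V$ and
$0\le z_i<V/72$. By submodularity, $v(\bigcup_{i\in J}O_i)\ge z(J)$ for every $J\subseteq[k]$. The
variance of $z(\mathcal N_1)$ is at most $V^2/288$. By Chebyshev's inequality, both $z(\mathcal N_1)$
and $z(\mathcal N_2)$ are at least $V/3$ with probability at least $\frac78$. Since $z_{i^*}=0$, the
event $i^*\in\mathcal N_2$ is independent of this. Assume that both events occur. Then
$V/3\le V_1\le V$, and so $V/18\le\tau\le z(\mathcal N_2)/2$.

Sort the players in $\mathcal N_2$ with $z_i>0$ by increasing $c_i(O_i)/z_i$. Let $J$ be the longest
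prefix with $z(J)\le\tau$, and let $O'=\bigcup_{i\in J}O_i$. Then $c(O')\le B/2$ and
$\bar v(O')\ge\tau-V/72\ge3\tau/4$.

Let $T$ be the final set. Each $i\in J$ could have chosen $O_i$, and $\bar v$ is submodular. So the
set that she did choose increased $\bar v$ by at least
$\bar v(T\cup O_i)-\bar v(T)-\frac\tau Bc_i(O_i)$. Summing over $i\in J$ and using submodularity
again,
\[
\bar v(T)\ \ge\ \bar v(O')-\bar v(T)-\tfrac{\tau}{B}\,c(O').
\]
Hence $v(T)\ge\tau/8\ge V/144$. The expected value is at least
$\frac12\cdot\frac7{16}\cdot\frac V{144}\ge\frac V{660}$.
\end{proof}

\end{document}
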